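# Temporal Graph Functional Dependencies: Exact Complexity and the Limits of Axiomatization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph functional dependencies (TGFDs) compare two matches of a graph pattern whose distance in time lies in a given interval. Their satisfiability and implication problems have been reported to be coNP-complete and NP-complete, and seven axioms have been reported to be complete. We revisit these statements for the original model: a fixed node set, wildcard labels, and total attributes, with matches that need not be induced. (1) With interval bounds in binary, satisfiability is EXPSPACE-complete and implication is EXPTIME-complete, even for a fixed list of one-node rules in which only the intervals vary. With unary bounds, the problems are PSPACE-complete and NP-complete. (2) The coNP and NP bounds hold, in either encoding, once a single pattern is excluded: the isolated wildcard node. (3) No sound system of rules between TGFDs with a bounded number of premises is complete. This persists if either that pattern or constant literals are excluded. If both are excluded, we give a finite complete system. We also give a finite complete system for all TGFDs that uses auxiliary statements.

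**Index Terms:** temporal graphs, graph dependencies, satisfiability, implication, axiomatization

## I. Introduction

Dependencies for graphs combine a pattern, which selects parts of a graph, with a rule $X\to Y$ on attribute values [3], [4]. Alipourlangouri, Mansfield, Chiang and Wu [1], [2] extended them to evolving graphs. A TGFD $(Q,\Delta,X\to Y)$ imposes $X\to Y$ on all pairs of matches of $Q$ whose distance in time belongs to $\Delta$.

Theorems 1–3 of [1] state that satisfiability is coNP-complete, that implication is NP-complete, and that seven axioms are complete. The arguments combine rules whose intervals overlap. Rules can also interact through the snapshots that lie *between* two matches.

**Example 1.** Consider daily snapshots of a product graph, and let $Q_*$ be the pattern with one wildcard node $x$ and no edges. The TGFD
$$(Q_*,(1,1),\emptyset\to\{x.\mathit{currency}=x.\mathit{currency}\})$$
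says that any two nodes, read on consecutive days, have the same currency. Every node exists on every day, so this implies the same rule with interval $(365,365)$. The two intervals are disjoint, and neither the closure nor the axioms of [1] find this consequence. If $x$ is labelled *product*, the inference fails, since no node need carry that label on the days in between. □

Call a pattern *anchored* if it is not $Q_*$. The example raises three questions. How hard is reasoning across intermediate snapshots? Do the stated bounds hold for anchored patterns? Can more axioms restore completeness?

**Contributions.** We answer these questions under the definitions of Section II.

(1) We determine the complexity of both problems (Theorems 1 and 2). Each entry below is a completeness result.

| | Satisfiability | Implication |
|---|---|---|
| Stated in [1] | coNP | NP |
| All TGFDs, binary bounds | **EXPSPACE** | **EXPTIME** |
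| All TGFDs, unary bounds | **PSPACE** | NP |
| Anchored TGFDs, either encoding | coNP | NP |

With binary bounds, Theorem 1 of [1] is therefore false, and its Theorem 2 is false unless NP = EXPTIME. Both are true for anchored TGFDs.

(2) We show that Theorem 3 of [1] cannot be repaired by adding sound rules between TGFDs with boundedly many premises. This holds already for anchored TGFDs, and already for constant-free TGFDs (Theorem 3).

(3) We give a finite complete axiomatization for TGFDs that are both anchored and constant-free (Theorem 4). With auxiliary statements, we obtain one for all TGFDs (Theorem 5).

## II. Temporal Graph Functional Dependencies

### A. Temporal Graph Pattern Matching

**Temporal graphs.** A temporal graph $\mathcal G=(G_0,\dots,G_T)$ is a finite sequence of directed graphs on a common finite node set. Each snapshot has its own edges and its own node and edge labels. It gives every node a value, from an infinite domain, for every attribute. A *point* is a pair $(v,t)$ of a node and a time.

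**Matches.** A pattern is a nonempty connected directed graph with labelled nodes and edges. A node label may be the wildcard. A *match* at time $t$ is an injective map into $G_t$ that preserves edges, edge labels and non-wildcard node labels. We write $Q_a$ for the pattern with one node, labelled $a$, and no edges. The label $\bot$ is never used in patterns.

### B. Dependencies

**Syntax.** A TGFD is a triple $(Q,\Delta,X\to Y)$. Here $\Delta=(p,q)$ denotes the set of integers from $p$ to $q$ inclusive, where $0\le p\le q$. The finite sets $X$ and $Y$ consist of literals $u.A=c$ and $u.A=u'.A'$, with $u,u'$ nodes of $Q$. A TGFD is *anchored* if $Q$ is, and *constant-free* if it has no literal $u.A=c$. For one-node patterns we omit the node from literals.

**Semantics.** Let $(h,h')$ be an ordered pair of matches of $Q$, possibly equal, at times $i$ and $j$. Values of $h$ are read at time $i$, and values of $h'$ at time $j$.

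- The pair is a *$\Delta$-pair* if $|i-j|\in\Delta$.
- It satisfies $u.A=c$ if $h(u).A=h'(u).A=c$.
- It satisfies $u.A=u'.A'$ if $h(u).A=h'(u').A'$.

The order of the two sides of a literal thus matters. A *witness* of the TGFD is a $\Delta$-pair that satisfies $X$. A *violation* is a witness that does not satisfy $Y$.

We write $\mathcal G\models\sigma$ if $\sigma$ has no violation in $\mathcal G$. A finite set $\Sigma$ *implies* $\sigma$, written $\Sigma\models\sigma$, if $\mathcal G\models\Sigma$ entails $\mathcal G\models\sigma$. It is *satisfiable* if some $\mathcal G\models\Sigma$ contains a witness of every member of $\Sigma$.

**Remarks.** Two conventions of [1] need to be fixed. First, [1] uses $\models$ both with and without the demand for witnesses. Satisfiability is trivial without that demand, and the axioms of [1] are unsound with it, which leads to the definitions above. Second, [1] calls the image of a match an induced subgraph, but its explicit conditions and its Pattern Augmentation axiom describe ordinary subgraphs. We follow the explicit conditions. The two readings agree for one-node patterns on graphs without self-loops. This covers Theorem 3 and our PSPACE, EXPTIME and EXPSPACE lower bounds.

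## III. Foundations

We develop one tool for upper bounds and one for lower bounds. We then treat satisfiability, implication and axiomatization in turn.

### A. Temporal Chase

**Frames.** The *frame* $\mathcal F(Q,d)$ has times $0,\dots,d$, and its nodes are two disjoint copies of the nodes of $Q$. The first copy carries the edges and labels of $Q$ at time $0$, and the second carries them at time $d$, with wildcards replaced by $\bot$. There are no other edges, and all other labels are $\bot$. The two copies give a pair $\pi_0$ of matches of $Q$.

An anchored pattern is connected and has an edge or a non-wildcard label. Hence:

$(\dagger)$ Every match of an anchored pattern in $\mathcal F(Q,d)$ lies in the first copy at time $0$ or in the second copy at time $d$.

A *cell* is a triple $(v,t,A)$ of a node, a time and an attribute. A *term* is a cell of the frame or a constant. We use only attributes and constants that occur in the input.

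Let $\pi=(g,g')$ be a pair of matches in the frame, at times $t,t'$. It turns a set $Z$ of literals into a set $Z^\pi$ of equations:

- $u.A=u'.A'$ gives $(g(u),t,A)=(g'(u'),t',A')$;
- $u.A=c$ gives $(g(u),t,A)=c$ and $(g'(u),t',A)=c$.

An *instance* of $(P,\Delta',X'\to Y')$ is an implication $X'^\pi\to Y'^\pi$, where $\pi$ is a $\Delta'$-pair of matches of $P$ in the frame.

**Definition 1.** The relation $\mathrm{chase}(\Sigma,Q,d,X)$ is the least equivalence relation on terms that contains $X^{\pi_0}$ and is closed under all instances of members of $\Sigma$. It is *in conflict* if it relates two distinct constants. □

A pair $(h,h')$ of matches of $Q$ in $\mathcal G$, at times $i,j$ with $|i-j|=d$, *evaluates* the terms. Let $\varphi$ map the first copy by $h$ and the second by $h'$. Put $\theta(t)=i+t$ if $j\ge i$, and $\theta(t)=i-t$ otherwise. The cell $(v,t,A)$ receives the value of $\varphi(v).A$ at time $\theta(t)$, and constants denote themselves.

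**Lemma 1.** *(a) If $\mathcal G\models\tau$, then every instance of $\tau$ is true under every such evaluation.*

*(b) If the chase is not in conflict, the frame can be given values so that it satisfies $\Sigma$ and the true equations between terms are exactly those of the chase.*

**Proof.** (a) Let $g$ be a match of a pattern $P$ in the frame at time $t$. We claim that $\varphi\circ g$ is a match in $\mathcal G$ at time $\theta(t)$. If $P=Q_*$, this holds because every node matches at every time. Otherwise it follows from $(\dagger)$, because $h$ and $h'$ are matches. Since $\theta$ preserves distances, a false instance would give a violation of $\tau$.

(b) Give each class its constant if it has one, and otherwise a new value of its own. A violation of a member of $\Sigma$ would be an instance under which the chase is not closed. □

The next lemma replaces Lemma 2 of [1].

**Lemma 2.** *$\Sigma\models(Q,\Delta,X\to Y)$ if and only if, for every $d\in\Delta$, $\mathrm{chase}(\Sigma,Q,d,X)$ is in conflict or contains $Y^{\pi_0}$.*

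*This condition can be tested in EXPTIME. It is in NP if the bounds are unary or $\Sigma$ is anchored. In these two cases it is in PTIME if the patterns of $\Sigma$ have bounded size.*

**Proof.** Suppose that the condition holds, and take a witness at distance $d$ in some $\mathcal G\models\Sigma$. By Lemma 1(a), its evaluation makes every equation of the chase true. So there is no conflict, and the witness satisfies $Y$. If the condition fails for some $d$, Lemma 1(b) gives a model of $\Sigma$ in which $\pi_0$ is a violation.

There are at most exponentially many distances, terms and instances. This gives the EXPTIME bound.

With unary bounds, there are polynomially many distances and terms. Every application of an instance that changes the relation merges two classes, so polynomially many applications suffice. An NP algorithm guesses them, with their matches, for each distance. For bounded patterns, all instances can be listed in polynomial time.

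Now let $\Sigma$ be anchored. By $(\dagger)$, the only cells that matter are those of the first copy at time $0$ and of the second copy at time $d$. A pair within one copy is a $\Delta'$-pair exactly if $0\in\Delta'$. A pair across the copies is one exactly if $d\in\Delta'$. The outcome thus depends on $d$ only through the set of intervals of $\Sigma$ that contain $d$. It suffices to test the least element of $\Delta$, together with those numbers $p'$ and $q'+1$ that lie in $\Delta$, where $(p',q')$ ranges over the intervals of $\Sigma$. We again have polynomially many distances and terms, and proceed as before. □

### B. Encoding Computations

All TGFDs in this subsection are constant-free and have pattern $Q_*$.

**Flags.** Fix an attribute $K$. A *flag* is another attribute $F$. It is *on* at a point if $F$ and $K$ have the same value there. For a set $\alpha$ of flags and a flag $P$, let $\alpha\Rightarrow_\Delta P$ denote
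$$\bigl(Q_*,\ \Delta,\ \{K=K\}\cup\{F=K: F\in\alpha\}\to\{K=P\}\bigr).$$
This *flag rule* concerns two points with the same value of $K$ and with distance in $\Delta$. If all of $\alpha$ is on at the first, then $P$ must be on at the second. We abbreviate $\Rightarrow_{(d,d)}$ to $\Rightarrow_d$.

**Computations.** Let $M$ be a deterministic one-tape machine, and let $N\ge7$ with $N\equiv2\pmod5$. Run $M$ on $N-3$ blank cells between two end markers. It starts on the left marker and never moves beyond the markers. A halting configuration repeats forever.

Write each configuration as $N$ symbols: a separator, followed by the tape, with the state attached to the scanned symbol. Concatenating the configurations gives an infinite word $w_0w_1\cdots$ over an alphabet $\Gamma$. There is a function $f:\Gamma^3\to\Gamma$, depending only on $M$, such that
$$w_t=f(w_{t-N-1},\,w_{t-N},\,w_{t-N+1})\qquad(t>N).$$
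A symbol is *halting* if it carries the halting state.

A TGFD cannot tell past from future, so we orient time by residues modulo 5. The flag $O$ marks an origin, $R_r$ marks residue $r$, and $W_\gamma$ marks symbol $\gamma$. Flags with superscripts are auxiliary. The set $\Pi(M,N)$ consists of the following rules, for all $r\in\mathbb Z_5$ and all symbols.

- **(P1)** $O\Rightarrow_0R_0$ and $O\Rightarrow_1R_1$.
- **(P2)** $R_r\Rightarrow_\delta R_r^\delta$ for $\delta=1,2$.
- **(P3)** $\{R^1_{r-1},R^2_{r-2}\}\Rightarrow_0R_r$.
- **(P4)** $O\Rightarrow_\Delta W_\gamma$ for $\Delta=(0,0),(1,1),(2,N-2),(N-1,N-1),(N,N)$, where $\gamma$ is the symbol that $w$ has at all positions in $\Delta$.
- **(P5)** $\{W_\gamma,R_r\}\Rightarrow_{N+e}W^e_{\gamma,r}$ for $e=-1,0,1$.
- **(P6)** $\{R_r,\ W^{1}_{\gamma_1,r-3},\ W^{0}_{\gamma_2,r-2},\ W^{-1}_{\gamma_3,r-1}\}\Rightarrow_0W_{f(\gamma_1,\gamma_2,\gamma_3)}$.

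For fixed $M$, only the intervals depend on $N$.

**Lemma 3.** *Let $D\ge0$.*

*(a) Let $\mathcal G\models\Pi(M,N)$ and $\varepsilon\in\{1,-1\}$. Suppose that the points $(v,s+\varepsilon t)$, $0\le t\le D$, exist and have the same value of $K$, and that $O$ is on at $(v,s)$. Then $W_{w_t}$ is on at $(v,s+\varepsilon t)$ for all $t\le D$.*

*(b) There is a one-node graph $\mathcal I_D\models\Pi(M,N)$ with times $0,\dots,D$ and $K=1$ throughout, in which $O$ is on only at time $0$, and $W_\gamma$ is on at time $t$ exactly if $\gamma=w_t$.*

**Proof.** (a) By induction on $t$, rules (P1)–(P3) switch on $R_{t\bmod5}$ at $(v,s+\varepsilon t)$. Rule (P4) gives the claim for $t\le N$. For $t>N$ it follows inductively from (P5) and (P6), since $t-N-e\equiv t-2-e\pmod 5$.

(b) Use the values $1$ for on and $0$ for off. Set $O$ and $W_\gamma$ as stated, and let $R_r$ be on exactly at the times $t\equiv r$. Switch on the auxiliary flags exactly where (P2) and (P5) require. Only (P3) and (P6) remain to be checked. Congruences are modulo 5.

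Suppose that the premise of (P3) holds at $t$. Its first flag gives $t\equiv r$ or $t\equiv r-2$. Its second gives $t\equiv r$ or $t\equiv r-4$. Hence $t\equiv r$.

Suppose that the premise of (P6) holds at $t$, so that $t\equiv r$. The flag with superscript $e$ comes from a time $t'=t\pm(N+e)$ with $t'\equiv r-2-e$. The plus sign would give $2(2+e)\equiv0$, which is false for $e=-1,0,1$. So $t'=t-N-e$. It follows that $t>N$ and $(\gamma_1,\gamma_2,\gamma_3)=(w_{t-N-1},w_{t-N},w_{t-N+1})$. The required flag is $W_{w_t}$, which is on. □

**Passing the input through $N$.** For $z\in\{0,1\}^n$, put $N_z=5m+2$, where $m$ has binary expansion $1z$. Then $N_z>5\cdot2^n$, and $N_z$ has $O(n)$ bits.

Let $L$ be decidable in space $O(2^n)$. The machine $M_L$ counts its blank cells in binary, in $O(N^2)$ steps, recovers $z$, and runs the decision procedure for $L$. It halts if that procedure accepts, and loops otherwise. A larger alphabet absorbs constant factors in space. Thus, for $N=N_z$, the word $w$ contains a halting symbol exactly if $z\in L$.

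### C. Satisfiability

**Theorem 1.** *Satisfiability of TGFDs is*

1. *EXPSPACE-complete with binary bounds, even for sets obtained from one fixed list of TGFDs over $Q_*$ by changing only the intervals;*
2. *PSPACE-complete with unary bounds;*
3. *coNP-complete for anchored sets, in either encoding.*

**Proof.** *Upper bounds in (1) and (2).* Let $q$ be the largest bound in $\Sigma$, and suppose that $\Sigma$ has a model with witnesses. Keep only the nodes of one witness for each member. Replace labels that do not occur in $\Sigma$ by $\bot$, and ignore attributes that do not occur in $\Sigma$. This preserves the witnesses and creates no violation. Each snapshot now has at most $b$ cells, where $b$ is polynomial in the input size.

Fix a pool of $(q+1)b$ values that are not constants of $\Sigma$. Rename values one snapshot at a time, from left to right:

- Constants of $\Sigma$ are kept.
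- Any other value that occurs in the preceding $q$ snapshots receives the name it has there.
- The remaining values receive distinct pool values not used in those $q$ snapshots.

The pool is large enough. By induction, two cells at most $q$ apart in time are equal after renaming exactly if they were equal before. This also shows that the second clause is well defined. Witnesses and violations are therefore unchanged.

A nondeterministic algorithm guesses such snapshots one by one. It stores the last $q+1$ snapshots and the set of TGFDs witnessed so far. After each guess, it enumerates all pairs of matches in the stored snapshots. It rejects if it finds a violation, and otherwise accepts if every TGFD has been witnessed. It uses space $q+1$ times a polynomial in the input size. Savitch's theorem gives both upper bounds.

*Lower bounds in (1) and (2).* We must arrange that every rule has a witness, including rules that the computation never uses. Take a new flag $\mathit{Run}$ and a new attribute $U$ that is not a flag. Let $\Sigma$ consist of $\Pi(M,N)$, the rules $W_\gamma\Rightarrow_0\mathit{Run}$ for all non-halting $\gamma$, and the following four TGFDs.

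- **(C1)** $(Q_*,(0,0),\emptyset\to\{U=1\})$.
- **(C2)** $(Q_*,(0,1),\{\mathit{Run}=U\}\to\{U=K\})$.
- **(C3)** $(Q_*,(0,0),\{K=1,O=1\}\to\{U=1\})$.
- **(C4)** $(Q_*,(0,0),\{K=2\}\to\{U=1\})$.

Given (C1), rule (C2) says that a point with $\mathit{Run}=1$ forces $K=1$ at all points at most one time step away. We claim that $\Sigma$ is satisfiable exactly if $M$ halts.

Suppose that $M$ does not halt, and let $\mathcal G\models\Sigma$ contain a witness of (C3). Then $K=O=1$ at some point $(v,s)$. Fix $\varepsilon\in\{1,-1\}$. If $K=1$ at $(v,s+\varepsilon t)$ for $0\le t\le D$, then Lemma 3(a) gives $\mathit{Run}=1$ at $(v,s+\varepsilon D)$. Rule (C2) then gives $K=1$ at the next time in that direction, if there is one. By induction in both directions, $v$ has $\mathit{Run}=1$ at all times. By (C2), $K=1$ at all points. So (C4) has no witness.

Suppose that $M$ halts, and let $D\ge1$ be the first position of a halting symbol. Take $\mathcal I_D$, with $\mathit{Run}=1$ before time $D$ and $\mathit{Run}=0$ at time $D$. Append $N+2$ snapshots in which $K$ and all flags equal $2$. Put $U=1$ everywhere.

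The flag rules hold within the first part. A pair across the two parts fails the premise $K=K$. A pair within the second part satisfies all premises and conclusions of flag rules, and such pairs exist at every distance up to $N+1$. So every flag rule holds and has a witness. Rules (C1)–(C4) also hold. The first three are witnessed at time $0$, and (C4) is witnessed in the second part. This proves the claim.

For (1), padding gives an EXPSPACE-complete language $L$ decidable in space $O(2^n)$. Take $M=M_L$ and $N=N_z$. For (2), take a language in PSPACE and an input $z$. Let $M$ write $z$, run the decision procedure, and halt exactly if it accepts. A polynomially large $N$ suffices, so $\Sigma$ can be written in polynomial time with unary bounds.

*Part (3).* For $\sigma=(Q,\Delta,X\to Y)$, let $\sigma^\times=(Q,\Delta,X\to\{u.A=0,u.A=1\})$ for some $u$ and $A$. A graph satisfies $\sigma^\times$ exactly if it has no witness of $\sigma$. We claim that an anchored $\Sigma$ is unsatisfiable exactly if $\Sigma\models\sigma^\times$ for some $\sigma\in\Sigma$.

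One direction is immediate. For the other, suppose that each member has a witness in some model of $\Sigma$. Place these models on disjoint node sets and in periods more than $q$ apart. Outside its own period, each node is isolated and labelled $\bot$, so it belongs to no match of an anchored pattern. Every pair of matches at distance at most $q$ then lies in one of the models. The combined graph satisfies $\Sigma$ and has all witnesses. By Lemma 2, unsatisfiability is in NP.

For hardness, let $H$ be an undirected graph with more than $k$ vertices. Form $Q_H$ by labelling its vertices $a$, orienting its edges both ways, and adding a root $x$, labelled $b$, with an edge to every vertex. All edges have the same label. Put $\sigma_{H,c}=(Q_H,(0,0),\emptyset\to\{x.A=c\})$, and let $J$ be the $k$-clique.

If $H$ has a $k$-clique, every match of $Q_H$ contains a match of $Q_J$ with the same root. Then $\sigma_{J,1}\models\sigma_{H,1}$, and $\{\sigma_{J,1},\sigma_{H,0}\}$ is unsatisfiable. Otherwise, take one snapshot consisting of $Q_J$ with $A=1$ and a disjoint $Q_H$ with $A=0$. It refutes the implication and is a model with witnesses. □

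### D. Implication

**Theorem 2.** *Deciding $\Sigma\models\sigma$ is*

1. *EXPTIME-complete with binary bounds, even for inputs obtained from one fixed list of constant-free TGFDs over $Q_*$ by changing only the intervals;*
2. *NP-complete with unary bounds;*
3. *NP-complete for anchored $\Sigma$, in either encoding.*

**Proof.** Lemma 2 gives the upper bounds. The clique reduction above gives the lower bounds in (2) and (3).

For (1), padding gives an EXPTIME-complete language $L$ decidable on one tape in time $O(2^n)$. Let $N=N_z$. If $M_L$ halts, it does so within $cN^2$ steps, for an integer constant $c$. Put $D=(cN^2+1)N$. Then $z\in L$ exactly if some $w_t$ with $t\le D$ is halting.

Take a new flag $\mathit{Halt}$. Let $\Sigma$ consist of $\Pi(M_L,N)$, the rules $W_\gamma\Rightarrow_{(0,D)}\mathit{Halt}$ for all halting $\gamma$, and
$$\kappa=(Q_*,(0,1),\emptyset\to\{K=K\}).$$
The rule $\kappa$ gives $K$ the same value at all points. Let $\sigma$ be $O\Rightarrow_D\mathit{Halt}$.

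Suppose that $w_t$ is halting, with $t\le D$. In a model of $\Sigma$, let $O$ be on at $(v,s)$, and consider a point $(v',s+\varepsilon D)$. By Lemma 3(a), $W_{w_t}$ is on at $(v,s+\varepsilon t)$. This point is at distance $D-t$ from $(v',s+\varepsilon D)$, so $\mathit{Halt}$ is on at the latter. Hence $\Sigma\models\sigma$.

If there is no such $t$, then $\mathcal I_D$, with $\mathit{Halt}$ off everywhere, satisfies $\Sigma$ and violates $\sigma$. □

**Remarks.** The lower bounds survive two natural changes of definition.

First, suppose that node labels cannot change over time. Then $Q_*$ can be replaced by $Q_a$ in the reductions, since the arguments follow a single matching node through time. In that model the lower bounds need no wildcard.

Second, suppose that satisfiability asks only for a match of each pattern, as in [3]. Replace (C3) and (C4) by $(Q_a,(0,0),\emptyset\to\{K=1,O=1\})$ and $(Q_b,(0,0),\emptyset\to\{K=2\})$. In the constructed model, label the node $a$ at time $0$, $b$ at the last time, and $\bot$ otherwise. The rest of the proof is unchanged.

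### E. Axiomatization

**Example 2.** The TGFDs $(Q_a,\Delta,\emptyset\to\{A=A\})$ for $\Delta=(1,1)$ and $\Delta=(2,2)$ together imply the one for $\Delta=(1,2)$. In each axiom of [1], the interval of the conclusion is contained in the interval of every premise. So this consequence cannot be derived. □

A union rule handles this example, but there is a more serious obstacle. Following [5], a *$k$-ary derivation* from $\Sigma$ is a finite sequence of TGFDs, each of which belongs to $\Sigma$ or is implied by at most $k$ earlier ones. This covers every system whose rules have at most $k$ TGFDs as premises and infer a TGFD that those premises imply. There may be infinitely many rules, with arbitrary side conditions. A derivation may use new patterns, attributes and constants.

Fix a $k$-ary derivation from $\Sigma$, with $k\ge1$. Call a literal *relevant* if its attributes and constants occur in $\Sigma$ or in the derivation. Call a value *fresh* if it is none of these constants.

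Let $\mathcal H_1,\dots,\mathcal H_n$ be temporal graphs with one node, labelled $a$, no edges, and the same set of at most three times. Let $\mathrm{tp}_i(t,t')$ be the set of relevant literals that the node at times $t$ and $t'$ satisfies in $\mathcal H_i$. The pair $(t,t')$ is *stable* if this set does not depend on $i$. It is *progressive* if the following hold for every $i<n$:

- $\mathrm{tp}_i(t,t')\subseteq\mathrm{tp}_{i+1}(t,t')$;
- at least one of $\mathcal H_i,\mathcal H_{i+1}$ satisfies $\Sigma$ when restricted to the times between $t$ and $t'$ inclusive.

**Lemma 4.** *Suppose that $n>9k$, that every pair of times is stable or progressive, and that every member of $\Sigma$ holds in some $\mathcal H_i$. Then every line of the derivation holds in some $\mathcal H_i$.*

**Proof.** Every line $\tau=(Q,\Delta,X\to Y)$ is implied by $\Sigma$. Suppose that a progressive pair violates $\tau$ in both $\mathcal H_i$ and $\mathcal H_j$, with $i<j$. Choose $l\in\{i,i+1\}$ such that the restriction of $\mathcal H_l$ satisfies $\Sigma$, and hence $\tau$. For this pair we have $X\subseteq\mathrm{tp}_i\subseteq\mathrm{tp}_l$. Therefore $Y\subseteq\mathrm{tp}_l\subseteq\mathrm{tp}_j$, a contradiction.

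So a progressive pair violates $\tau$ in at most one graph. A stable pair violates it in all graphs or in none. There are at most nine pairs, so a line that holds in some graph fails in at most nine.

Now argue by induction along the derivation. If at most $k$ earlier lines each hold in some graph, they exclude at most $9k<n$ graphs in total. Some $\mathcal H_i$ satisfies all of them, and hence their consequence. □

**Theorem 3.** *For every $k\ge1$ there are $\Sigma$ and $\sigma$ such that $\Sigma\models\sigma$, but $\sigma$ has no $k$-ary derivation from $\Sigma$. They can be chosen (a) anchored, or (b) constant-free.*

**Proof.** Take an even $n>9k$. In each case we assume that a derivation of $\sigma$ exists. We then build graphs that meet the hypotheses of Lemma 4 and all violate $\sigma$, which is a contradiction.

*(a)* Take distinct constants $c_0,\dots,c_{n+1}$. Let $\Sigma$ consist of
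$$\rho_j=(Q_a,(0,0),\{A_j=c_j\}\to\{B_j=c_{j+1}\}),\qquad0\le j\le n.$$
Let $\sigma=(Q_a,(1,1),X\to\{B_n=Z\})$, where, with $1\le j\le n$,
$$X=\{A_0=c_0,\ Z=c_{n+1}\}\cup\{B_{j-1}=A_j:j\text{ odd}\}\cup\{A_j=B_{j-1}:j\text{ even}\}.$$
Consider a witness of $\sigma$ in a model of $\Sigma$. By induction, $A_j=c_j$ and $B_j=c_{j+1}$ hold at its first match for even $j$, and at its second match for odd $j$. Since $n$ is even, the witness satisfies $B_n=Z$. So $\Sigma\models\sigma$.

The graph $\mathcal H_i$ has times $0$ and $1$. At both times, $A_0=c_0$, $B_0=c_1$ and $Z=c_{n+1}$. For $1\le j\le n$, *link $j$* consists of the cell of $B_{j-1}$ at time $(j-1)\bmod2$ and the cell of $A_j$ at time $j\bmod2$. Both cells have value $c_j$ if $j\le i$. Otherwise they share a fresh value used nowhere else. Every remaining cell has a fresh value of its own.

The equalities between cells do not depend on $i$. Only $A_0$, $B_0$ and $Z$ have the same value at both times, so only they can occur in constant literals true of $(0,1)$ or $(1,0)$. These two pairs are therefore stable.

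The sets $\mathrm{tp}_i(0,0)$ and $\mathrm{tp}_i(1,1)$ grow with $i$. The only violation of $\Sigma$ in $\mathcal H_i$ is that of $\rho_i$ at time $i\bmod2$. So $(0,0)$ and $(1,1)$ are progressive, and every $\rho_j$ holds in some graph. Finally, $(0,1)$ violates $\sigma$ in every graph, because it satisfies $X$ and $B_n$ is fresh.

*(b)* Let $\Sigma$ consist of $\kappa$ and the following TGFDs, each with pattern $Q_*$ and interval $(1,1)$:
$$\begin{aligned}
\rho_0&:\ \{S_0=K\}\to\{K=P_1\},\\
\rho_j&:\ \{S_{j\bmod2}=K,\ K=P_j\}\to\{K=P_{j+1}\}\qquad(1\le j\le n),\\
\rho_{n+1}&:\ \{K=P_{n+1}\}\to\{F=K\}.
\end{aligned}$$
Let $\sigma=(Q_*,(2,2),\{S_0=K,\ K=S_1\}\to\{F=K\})$. In a model of $\Sigma$, the value of $K$ is the same everywhere. A witness of $\sigma$ has $S_0$ on at its first point and $S_1$ on at its second. At the time in between, $P_1,\dots,P_{n+1}$ are then switched on in turn. So $F$ is on at the first point, and $\Sigma\models\sigma$.

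The graph $\mathcal H_i$ has times $0,1,2$, and $K$ has one fresh value throughout. Switch on $S_0$ at time $0$, $S_1$ at time $2$, and $P_1,\dots,P_i$ at time $1$. Every other cell has a fresh value of its own.

Pairs that avoid time $1$ are stable. For the other pairs, the sets $\mathrm{tp}_i$ grow with $i$. The only violation of $\Sigma$ in $\mathcal H_i$ is that of $\rho_i$. It occurs at $(0,1)$ for even $i$ and at $(2,1)$ for odd $i$. So the pairs involving time $1$ are progressive, and every member of $\Sigma$ holds in some graph. Finally, $(0,2)$ violates $\sigma$ in every graph. □

The two constructions use facts that a TGFD cannot record: a constant known at only one of two matches, and a fact about a third snapshot. We next show that excluding both constants and $Q_*$ removes the obstacle.

**Anchored, constant-free TGFDs.** Regard a set of constant-free literals as a binary relation on expressions $u.A$. Write $\mathrm{Id}$ for the identity, $X^{-1}$ for the inverse, and $XY$ for composition from left to right. An *embedding* of $P$ in $Q$ is a match of $P$ in $Q$, with the wildcards of $Q$ read as $\bot$. For embeddings $f,g$, put
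$$X^{f,g}=\{f(u).A=g(u').A' : (u.A=u'.A')\in X\}.$$
In Axioms 1–3, the pattern and interval are arbitrary and do not change.

**Axiom 1 (Armstrong's rules [6]).** Infer $X\to Y$ if $Y\subseteq X$. From $X\to Y$ infer $X\cup Z\to Y\cup Z$. From $X\to W$ and $W\to Y$ infer $X\to Y$.

**Axiom 2 (Zigzag).** Infer $\{s=t,\ s'=t,\ s'=t'\}\to\{s=t'\}$.

**Axiom 3 (Symmetry).** From $X\to Y$ infer $X^{-1}\to Y^{-1}$.

**Axiom 4 (Embedding).** From $(P,\Delta,X\to Y)$ infer $(Q,\Delta,X^{f,g}\to Y^{f,g})$, for any embeddings $f,g$ of $P$ in $Q$.

**Axiom 5 (Interval Cover).** From $(Q,\Delta_1,X\to Y)$ and $(Q,\Delta_2,X\to Y)$ infer $(Q,\Delta,X\to Y)$, if $\Delta\subseteq\Delta_1\cup\Delta_2$.

**Axiom 6 (Diagonal).** From $(Q,(0,0),E\to\{s=s'\})$ infer $(Q,\Delta,X\to\{s'=t\})$, if $(s=t)\in X$ and $E\subseteq\mathrm{Id}\cup XX^{-1}$.

**Theorem 4.** *Axioms 1–6 are sound and complete for anchored, constant-free TGFDs.*

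**Proof.** Axioms 1, 2 and 5 are plainly sound. Axiom 3 exchanges the two matches, and Axiom 4 composes them with $f$ and $g$. For Axiom 6, let $(h,h')$ satisfy $X$. Then $(h,h)$ satisfies $E$, so $s$ and $s'$ have the same value under $h$. This is also the value of $t$ under $h'$.

For completeness, let $\Sigma\models(Q,\Delta,X\to Y)$. By Axiom 5 it suffices to treat $\Delta=(d,d)$. Let $S$ be the finite set of expressions $u.A$ with $u$ in $Q$ and $A$ in the input. All relations below are on $S$. Let $\mathrm{cl}_e(Z)$ be the set of literals $\ell$ such that $(Q,(e,e),Z\to\{\ell\})$ is derivable from $\Sigma$. By Axiom 1, it contains $Z$ and is closed under every derivable TGFD over $S$ with pattern $Q$ and interval $(e,e)$. Put
$$B=\mathrm{cl}_d(X),\qquad E_1=\mathrm{cl}_0(\mathrm{Id}\cup BB^{-1}),\qquad E_2=\mathrm{cl}_0(\mathrm{Id}\cup B^{-1}B).$$
By Axiom 3, $B^{-1}=\mathrm{cl}_d(X^{-1})$.

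Each $E_i$ contains $\mathrm{Id}$, and $E_iE_i^{-1}E_i\subseteq E_i$ by Axiom 2. So each is an equivalence relation. If $(s,s')\in E_1$ and $(s,t)\in B$, then Axiom 6 derives $(Q,(d,d),B\to\{s'=t\})$. Hence $E_1B\subseteq B$. The same argument for $B^{-1}$ gives $BE_2\subseteq B$. By definition, $BB^{-1}\subseteq E_1$ and $B^{-1}B\subseteq E_2$.

In $\mathcal F(Q,d)$, the cells of the first copy at time $0$ form a copy of $S$. So do the cells of the second copy at time $d$. Define a relation $\approx$ as follows:

- $E_1$ within the first set and $E_2$ within the second;
- $B$ from the first set to the second, and $B^{-1}$ in the other direction;
- the identity on all other cells.

The four inclusions above, with their inverses, show that $\approx$ is an equivalence relation. It contains $X^{\pi_0}$.

Consider an instance of $(P,\Delta',X'\to Y')\in\Sigma$. By $(\dagger)$, its two matches are given by embeddings $f,g$ of $P$ in $Q$. If they lie in the same copy, then $0\in\Delta'$. Axioms 4 and 5 derive $(Q,(0,0),X'^{f,g}\to Y'^{f,g})$, under which $E_1$ and $E_2$ are closed. If they lie in different copies, then $d\in\Delta'$. We derive the same TGFD with interval $(d,d)$, under which $B$ and $B^{-1}$ are closed.

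So $\approx$ is closed under all instances and contains the chase. There are no constants, hence no conflict. Lemma 2 gives $Y\subseteq B$, and Axiom 1 derives $(Q,(d,d),X\to Y)$. □

**Arbitrary TGFDs.** For the full class, we record the missing facts in auxiliary statements. A *frame statement* is a triple $\langle Q,d,E\to F\rangle$, where $E$ and $F$ are finite sets of equations between constants and cells of $\mathcal F(Q,d)$. It holds in $\mathcal G$ if $E\to F$ is true under the evaluation given by every pair of matches of $Q$ at distance $d$. We use Axiom 1 for frame statements, Axiom 5 for TGFDs, and three further rules.

**Axiom 7 (Equality).** Infer $\langle Q,d,E\to F\rangle$ if the equivalence relation generated by $E$ contains $F$ or relates two distinct constants.

**Axiom 8 (Instantiation).** From a TGFD $\tau$ infer $\langle Q,d,E\to F\rangle$, for any instance $E\to F$ of $\tau$ in $\mathcal F(Q,d)$.

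**Axiom 9 (Discharge).** From $\langle Q,d,X^{\pi_0}\to Y^{\pi_0}\rangle$ infer $(Q,(d,d),X\to Y)$.

**Theorem 5.** *With frame statements as intermediate lines, Axioms 1, 5 and 7–9 are sound and complete for all TGFDs.*

**Proof.** Axiom 8 is sound by Lemma 1(a), and the others are sound by the definitions.

Let $\Sigma\models(Q,\Delta,X\to Y)$ and $d\in\Delta$. Consider the equations $e$ between terms for which $\langle Q,d,X^{\pi_0}\to\{e\}\rangle$ is derivable. By Axioms 1, 7 and 8, they form an equivalence relation that contains $X^{\pi_0}$ and is closed under all instances of members of $\Sigma$. They therefore include the chase. By Lemma 2, the chase contains $Y^{\pi_0}$ or is in conflict. In either case, Axioms 1 and 7 derive $\langle Q,d,X^{\pi_0}\to Y^{\pi_0}\rangle$. Apply Axiom 9, and combine the distances by Axiom 5. □

## IV. Related Work

**Graph dependencies.** Fan, Wu and Xu [3] proved that satisfiability and implication of functional dependencies on static graphs are coNP-complete and NP-complete. Our NP and coNP lower bounds use their idea of encoding subgraph isomorphism, and those lower bounds are already stated in [1]. Fan and Lu [4] developed a chase and a complete axiom system for static graph entity dependencies. Lemmas 1 and 2 and Theorem 5 adapt that standard approach to two matches and the time between them.

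**Temporal dependencies.** The closest work is [1], which defines the model and poses the problems studied here. A conference version appeared as [2]; our statement numbers refer to [1]. Our results do not concern its validation theorem or its error detection algorithms. Noronha and Chiang [7] report polynomial-time reasoning for TGFDs with bounded patterns. Under our definitions, this holds for anchored sets, by Lemma 2 and the proof of Theorem 1(3). It fails with $Q_*$ and binary bounds, since PTIME ≠ EXPTIME. Fan et al. [8] study satisfiability and implication for a different class of temporal graph rules, designed for event prediction. The notion of $k$-ary axiomatizability is taken from Casanova, Fagin and Papadimitriou [5], who used it for functional and inclusion dependencies.

**Temporal logics.** Laying configurations along a timeline and comparing them through binary offsets is a known technique, used by Alur and Henzinger [9]. Brandt et al. [10] prove EXPSPACE-completeness for a Horn language with metric temporal operators. These languages have a direction of time and no demand for witnesses. Our reductions must construct the direction and witness every rule. Passing the input to a fixed machine through the size of its workspace follows Gottesman and Irani [11]. The window algorithm in Theorem 1 is in the spirit of automata for constraint LTL [12].

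## V. Conclusion

With binary interval bounds, TGFD satisfiability is EXPSPACE-complete and implication is EXPTIME-complete. Excluding the isolated wildcard node lowers them to coNP and NP, provided that node labels may change over time. Among the four classes obtained by allowing or excluding that pattern and constants, only the class that excludes both has a complete axiomatization by rules between TGFDs with boundedly many premises. A natural next question is the complexity of satisfiability when every interval has the form $(0,q)$, since our reduction uses exact distances.
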